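# Local Anti-Concentration on the Hypercube: A Sharp Threshold in the Number of Arms for Greedy Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Oh proved that the greedy linear contextual bandit algorithm has poly-logarithmic regret when the context density satisfies Local Anti-Concentration (LAC), and left discrete contexts open. We determine how far their guarantee extends to binary features. The discrete LAC class contains Rademacher, Gibbs and bit-flip-smoothed contexts. On this class, greedy has a sharp threshold at $K^\star=c_L\,d\log d$ arms, where $d$ is the dimension and $c_L$ is an explicit function of the LAC constant. Below the threshold, its Bayesian regret under a Gaussian prior is $\operatorname{poly}(d)\log^2T$. Above it, we construct instances with regret exponential in $K$, and we prove an upper bound with the same leading exponent. For Rademacher contexts, $K^\star=d\log d/\log(16/9)$. A policy that explores has no such threshold.

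## 1 Introduction

A greedy bandit algorithm learns only as much as the randomness of the contexts forces it to. Kim and Oh [1] identified a simple property that forces enough: the gradient of the log-density grows at most polynomially. Under this LAC condition, greedy least squares has regret $\mathcal O(\operatorname{poly}\log T)$. The number of arms $K$ enters their bounds logarithmically for unbounded contexts and polynomially for bounded ones.

Many features are binary and have no density. Kim and Oh list discrete contexts first among their open directions, and they discuss Gibbs distributions in particular. LAC has a direct meaning for such distributions: changing one bit changes the log-probability by a bounded amount. This leads to two questions.

> *Does LAC make greedy efficient on the hypercube? For how many arms?*

We show that it does so up to an explicit multiple of $d\log d$ arms, and no further.

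**Table 1: Guarantees for greedy algorithms with a single parameter**

| Paper | Contexts | Regret | Dependence on $K$ |
|---|---|---|---|
| Kim and Oh [1] | LAC densities | $\operatorname{poly}\log T$ | at most polynomial |
| Oh et al. [2] | nearly symmetric, including Rademacher | $\tilde{\mathcal O}(\sqrt T)$ | exponential bound for general i.i.d. arms |
| Slivkins et al. [3] | finite, with a finite reward class | $\log T$ | exponential bound on the hypercube |
| **This work** | discrete LAC | $\log^2T$ (Bayesian) | polynomial below $K^\star$; exponential above, with matching lower bound |

### 1.1 Contributions

- We construct a trap for the unmodified algorithm of [1], with independent bits and Gaussian noise. Its regret is exponential in $K$ once $K$ slightly exceeds $d$ (Theorem 3).
- We prove poly-logarithmic regret for the whole discrete LAC class, allowing correlated arms. The uniform diversity bound used in [1] is unavailable here, and we give a substitute (Theorem 2).
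- We show that the two bounds meet, which locates the threshold together with its constant (Theorem 1). Exploration removes the threshold (Proposition 1).

### 1.2 Related Work

Greedy algorithms have been analyzed under Gaussian smoothing [4, 5], covariate diversity [6] and LAC [1]. Bastani et al. [6] cover Gibbs contexts in a two-armed model with one parameter per arm. Oh et al. [2] and Ichikawa et al. [7] cover some discrete distributions and obtain $\tilde{\mathcal O}(\sqrt T)$ regret in terms of a diversity constant. Section 4 shows that this constant is exponentially small in $K$, even for Rademacher contexts.

The closest negative result is that of Slivkins, Xu and Zuo [3]. They characterize when greedy can be stuck forever on a *decoy*, meaning a wrong model that fits all the data it generates. LAC excludes exact decoys. Our trap is an approximate decoy, and the work lies in computing its lifetime and its probability in high dimension. We know of no earlier threshold of this kind.

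Several tools are borrowed. Conditioning on the competing arms comes from [1], and obtaining a margin from the prior appears in [5]. We also use the least-squares recursion of Lai and Wei [8], the change of measure of Lai and Robbins [9], the small-ball method for adapted data [10], and a stopping argument of Kahane [11].

## 2 Preliminaries

### 2.1 Notations

For $S\subseteq[d]$, let $v_S$ be the restriction of $v$ to $S$ and $P_S$ the coordinate projection. The $r$-th largest absolute entry of $v$ is $v_{(r)}$. We set $\ell=\log\log d$. Positive constants $c,C$ depend only on the LAC constant $L$ and may change between occurrences. The dimension exceeds a constant depending on $L$, and $o(1)$ refers to $d\to\infty$. Throughout, $2\le K\le d^2$ and $T\ge2$.

### 2.2 Linear Contextual Bandits with Binary Contexts

In round $t$ the learner sees $\mathbf X(t)=(X_1(t),\dots,X_K(t))$, with $X_k(t)\in\{\pm1\}^d$. These arrays are i.i.d. over time. The learner selects one context $x_t$ and observes $y_t=x_t^\top\theta^\star+\eta_t$. The noises are i.i.d. $N(0,1)$ and independent of the contexts. Let $\mathcal F_t$ be the history through round $t$. Define
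$$
\operatorname{reg}_t=\max_kX_k(t)^\top\theta^\star-x_t^\top\theta^\star,\qquad
\operatorname{Reg}(T;\theta^\star)=\mathbb E\sum_{t\le T}\operatorname{reg}_t .
$$
The Bayesian regret $\operatorname{BReg}(T)$ averages $\operatorname{Reg}(T;\theta^\star)$ over $\theta^\star\sim N(0,I/d)$.

### 2.3 LinGreedy

We study Algorithm 1 of [1] with initial parameter zero. Let $V_t=\sum_{s\le t}x_sx_s^\top$.

> **LinGreedy.** In round $t$, select the arm maximizing the *score* $X_k(t)^\top\hat\theta_{t-1}$, breaking ties by smallest index. Set $\hat\theta_t=V_t^{-1}\sum_{s\le t}y_sx_s$ if $V_t$ is invertible, and $\hat\theta_t=0$ otherwise.

The algorithm does not use the prior. We write $x^\theta$ for the context selected from a fresh array when the estimate is $\theta$.

## 3 Local Anti-Concentration Class on the Hypercube

**Definition 1 (Discrete LAC).** A positive probability mass function $f$ on $\{\pm1\}^{dK}$ satisfies LAC with constant $L\ge0$ if
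$$|\log f(\mathbf x)-\log f(\mathbf x')|\le L$$
whenever $\mathbf x$ and $\mathbf x'$ differ in one entry. We put
$$p=\frac1{1+e^L},\qquad q=1-p,\qquad \gamma=-\log(1-q^2).$$

Equivalently, each bit takes each value with probability at least $p$, given all the other bits. In this form the condition is familiar from the learning of graphical models [12].

### 3.1 Generality of the Condition

- **Rademacher contexts** have $L=0$ and $\gamma=\log(4/3)$.
- **Gibbs distributions** $f(\mathbf x)\propto\exp(\sum_uh_ux_u+\sum_{u<v}J_{uv}x_ux_v)$, with $J$ symmetric, have $L\le2\max_u(|h_u|+\sum_{v\ne u}|J_{uv}|)$. Interactions may link different arms.
- **Smoothed contexts** are obtained from an arbitrary distribution by flipping each bit independently with probability $\rho\in(0,1/2]$. They have $L\le\log((1-\rho)/\rho)$.
- **The distribution $\mu_L$** has independent bits. The first two bits of each arm, its *head*, equal $+1$ with probability $q$. The remaining bits, its *tail*, are fair. In particular, $\mu_0$ is the Rademacher distribution.

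### 3.2 Intuition for the Constant $\gamma$

Take $d=2$ and $\theta^\star=(3,-1)$. The context $(+,+)$ has mean $2$, and $(+,-)$ has mean $4$. They are orthogonal, so observing one says nothing about the other. After one unlucky reward from $(+,-)$, greedy can select $(+,+)$ whenever it is offered. Under $\mu_L$, this context is missing with probability only $e^{-\gamma K}$, so the mistake can last about $e^{\gamma K}$ rounds.

## 4 Statistical Challenges of Discrete Contexts

The analysis in [1] rests on a diversity bound and a margin bound. Both break down on the hypercube.

### 4.1 Diversity Is Exponentially Small

Under $\mu_L$, with $\theta=e_1+e_2$ and $v=(e_1-e_2)/\sqrt2$, we have $\mathbb E(v^\top x^\theta)^2\le2e^{-\gamma K}$. An eigenvalue bound valid for all estimates therefore gives polynomial regret only when $K=\mathcal O(\log d)$.

**Challenge 1.** Show that greedy corrects its own error even when it explores some directions very rarely.

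### 4.2 There Is No Uniform Margin

The parameters $e_1\pm T^{-1/2}e_2$ cannot be reliably distinguished in $T$ rounds, and they require different actions with constant probability. By the usual two-point argument, every policy has worst-case regret $\Omega(\sqrt T)$. A poly-logarithmic bound must therefore depend on the parameter or average over it. We prove both kinds.

### 4.3 Estimation Noise Acts as Exploration

In high dimension, errors in the $d-2$ tail coordinates perturb the scores. They can make greedy sample the neglected head and escape the trap of Section 3.2.

**Challenge 2.** Show that the trap still forms with probability $e^{-o(d\log d)}$. A bound of $e^{-Cd\log d}$ would lose the constant in the threshold.

## 5 Regret Analysis

### 5.1 The Threshold for LinGreedy

**Theorem 1 (Sharp threshold).** Let $\Phi=\gamma K-\frac12d\log d$.

**(a)** If $K\ge d$ and the contexts follow $\mu_L$, then for all $T\ge e^{\gamma K}$, LinGreedy satisfies
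$$\operatorname{BReg}(T)\ge\exp(\Phi-Cd\ell^6).$$

**(b)** For every context distribution with LAC constant $L$ and every $T$, LinGreedy satisfies
$$\operatorname{BReg}(T)\le\big(d^C+\exp(\Phi+Cd\ell)\big)\log^2T .$$

**Discussion of Theorem 1.** Both error terms are $o(d\log d)$, so the threshold is
$$K^\star=\frac{d\log d}{2\gamma}.$$
Fix $\varepsilon>0$. For $K\le(1-\varepsilon)K^\star$, the regret is $\operatorname{poly}(d)\log^2T$ throughout the class. For $K\ge(1+\varepsilon)K^\star$, the supremum of $\operatorname{BReg}(T)/\log^2T$ over the class and the horizon is $\exp((1+o(1))\Phi)$. For Rademacher contexts, $K^\star\approx1.738\,d\log d$.

The exponential cost is specific to greedy selection.

**Proposition 1.** There is a policy, given $L$ and $T$, with $\operatorname{BReg}(T)\le d^C\log^3T$ for every $K\le d^2$ and every distribution with LAC constant $L$.

### 5.2 Proof Sketch of Theorem 1

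#### 5.2.1 Greedy Sees Its Own Error

Let $m=\lceil(8/p)\log(2K)\rceil$. We measure the concentration of a parameter by
$$R(\theta^\star)=\min\{r:\ 2m\le r\le d,\ \ r\,\theta^\star_{(r)}\ge(8/p)\|\theta^\star\|_\infty\},$$
with $R=\infty$ if no such $r$ exists. Set
$$\Gamma(\theta^\star)=\begin{cases}2p^{-R-1},&R<\infty,\\ p^{-d}e^{\gamma K},&R=\infty.\end{cases}$$

**Theorem 2 (Diversity along the error).** Under discrete LAC, for all $\theta,\theta^\star\in\mathbb R^d$ and $\delta=\theta-\theta^\star$,
$$\mathbb P\Big(|\delta^\top x^\theta|\ge\frac{\|\delta\|_\infty}{2d^2}\Big)\ge\frac1{\Gamma(\theta^\star)}.$$

**Discussion of Theorem 2.** This resolves Challenge 1. Least squares has small cumulative prediction error, and Theorem 2 converts this into small cumulative estimation error. The result is $\mathcal O(\log T)$ regret for each fixed parameter; see (2). Parameters with $R=\infty$ are nearly sparse and have prior mass at most $d^{-d/2+o(d)}$. Multiplying this mass by $e^{\gamma K}$ gives the term $e^\Phi$.

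#### 5.2.2 Constructing the Trap

**Theorem 3 (Trap).** Let $K\ge d$ and let the contexts follow $\mu_L$. There is a box $\Theta\subseteq\{\|\theta\|_2\le4\ell^2\}$, of prior mass at least $\exp(-\frac12d\log d-Cd\ell^4)$, on which LinGreedy satisfies
$$\operatorname{Reg}(T;\theta^\star)\ge T\exp(-Cd\ell^6)\qquad\text{for }d^C\le T\le e^{\gamma K}.$$

**Discussion of Theorem 3.** This resolves Challenge 2. Taking $T=\lfloor e^{\gamma K}\rfloor$ and integrating over $\Theta$ proves Theorem 1(a), since regret is nondecreasing in $T$.

The theorem also applies in the frequentist setting of [1]. Dividing all rewards by $4\ell^2$ leaves the actions unchanged and gives $\|\theta^\star\|_2\le1$ with $1$-sub-Gaussian noise. At that fixed parameter, the regret reaches $e^{(1-o(1))\gamma K}$ whenever $K\ge d\ell^7$.

#### 5.2.3 Proof Intuitions

We run greedy under a reference parameter for which the head $(+,+)$ is best. We show that it selects other heads only $\mathcal O(d\ell^2)$ times in $e^{\gamma K}$ rounds. The main tool is an entropy bound: choosing among $K$ arms can substantially bias only $\mathcal O(\log K)$ disjoint blocks of coordinates, so most of the tail is learned quickly. We then change the parameter along $e_1-e_2$. Few observations are affected, and greedy keeps the same behavior with probability $e^{-o(d\log d)}$.

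## References

[1] S.-J. Kim and M. Oh. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. NeurIPS, 2024.

[2] M. Oh, G. Iyengar and A. Zeevi. Sparsity-agnostic Lasso bandit. ICML, 2021.

[3] A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010.

[4] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.

[5] M. Raghavan, A. Slivkins, J. W. Vaughan and Z. S. Wu. Greedy algorithm almost dominates in smoothed contextual bandits. SIAM J. Comput., 2023.

[6] H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.

[7] K. Ichikawa et al. New classes of the greedy-applicable arm feature distributions in the sparse linear bandit problem. AAAI, 2024.

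[8] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann. Statist., 1982.

[9] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.

[10] M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing. COLT, 2018.

[11] J.-P. Kahane. *Some Random Series of Functions*, 2nd ed., 1985.

[12] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.

[13] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[14] T. Tao and V. Vu. On random ±1 matrices: Singularity and determinant. Random Struct. Algorithms, 2006.

[15] Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. Probab. Theory Relat. Fields, 1988.

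[16] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. Constr. Approx., 2008.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

---

# Appendix

Cited results are stated as Facts 1–5 in Appendix F.

## A Two Basic Lemmas

Let $\tau$ be the first time at which $V_t$ is invertible. Arm 1 is selected through round $\tau$. It leaves any given hyperplane with probability at least $p$, as one sees by conditioning on all but one suitable bit. Hence $\mathbb E\tau\le d/p$. Define
$$\delta_t=\hat\theta_t-\theta^\star,\qquad \xi_t=x_t^\top\delta_{t-1},\qquad b_t=\sum_{s\le t}\eta_sx_s,$$
and, for $t\ge\tau$, let $Q_t=\delta_t^\top V_t\delta_t=b_t^\top V_t^{-1}b_t$.

**Lemma 1 (Prediction errors).** Fix $n$. On $\{\tau\le n\}$, the process
$$Z_t=Q_t+2\log\frac{n^d}{\det V_t}+\sum_{s=\tau+1}^t\min(1,\xi_s^2),\qquad\tau\le t\le n,$$
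is a supermartingale, and its three terms are nonnegative. Given the contexts through round $\tau$,
$$\mathbb EZ_\tau=d+2\log(n^d/\det V_\tau)\le d+2d\log n .$$

*Proof.* Hadamard's inequality gives $\det V_t\le n^d$. Also $\det V_\tau\ge1$, because it is a positive integer. The design through $\tau$ is independent of the noise, so $Q_\tau\sim\chi^2_d$.

Let $h=x_t^\top V_{t-1}^{-1}x_t$. The residual sum of squares is $\sum_{s\le t}\eta_s^2-Q_t$, and it increases by $(\eta_t-\xi_t)^2/(1+h)$ in round $t$. Therefore
$$\mathbb E[Q_t-Q_{t-1}\mid\mathcal F_{t-1},x_t]=\frac{h-\xi_t^2}{1+h}.$$
The second term of $Z_t$ changes by $-2\log(1+h)\le-2h/(1+h)$. The third increases by $\min(1,\xi_t^2)\le(\xi_t^2+h)/(1+h)$. These three bounds sum to zero. ∎

**Lemma 2 (Editing the selected arm).** Fix $\theta$, and let $\sigma\in\{\pm1\}^d$ satisfy $\sigma_i\theta_i=|\theta_i|$.

**(a)** For every $S$, $\mathbb P(x^\theta_S=\sigma_S)\ge p^{|S|}$.

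**(b)** Let $|S|\ge m$ and $j\notin S$. Suppose that $\sum_{i\in D}|\theta_i|\ge|\theta_j|$ for every $D\subseteq S$ with $|D|\ge p|S|/2$. Then for every $v$,
$$\mathbb P(|v^\top x^\theta|\ge|v_j|)\ge p^{|S|+1}/2 .$$

*Proof.* Let $W_k$ be the event that arm $k$ is selected. It persists under any change to arm $k$ that does not lower its score.

For (a), condition on everything except the bits of arm $k$ in $S$. If $W_k$ is still possible, it occurs when these bits equal $\sigma_S$, which has conditional probability at least $p^{|S|}$. Thus $\mathbb P(W_k,\,x^\theta_S=\sigma_S)\ge p^{|S|}\mathbb P(W_k)$. Sum over $k$.

For (b), let $E$ be the event that every arm disagrees with $\sigma$ in at least $p|S|/2$ coordinates of $S$. Each count stochastically dominates $\operatorname{Bin}(|S|,p)$. Hence $\mathbb P(E)\ge1-Ke^{-p|S|/8}\ge1/2$.

Condition on everything except the bits of arm $k$ in $S\cup\{j\}$, and suppose some completion lies in $W_k\cap E$. Replacing its bits in $S$ by $\sigma_S$ raises the score by at least $2|\theta_j|$. Arm $k$ is then selected for both values of bit $j$, and one of these values gives $|v^\top X_k|\ge|v_j|$. Consequently
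$$\mathbb P(W_k,\ |v^\top X_k|\ge|v_j|)\ge p^{|S|+1}\,\mathbb P(W_k\cap E).$$
Sum over $k$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 2

Let $u=\|\delta\|_\infty$, which we may assume positive. Let $\sigma$ be as in Lemma 2.

**Parameters with $R=\infty$.** Relabel the coordinates so that $|\theta_1|\ge|\theta_2|\ge\cdots$. With probability at least $(1-q^2)^{K-1}$, every arm $k\ge2$ disagrees with $\sigma$ in coordinate 1 or 2. All their scores are then at most $\|\theta\|_1-2|\theta_2|$. Arm 1 is therefore selected if it equals $\sigma$, or $\sigma$ with one coordinate $j\ge2$ flipped. Each of these $d$ vectors has conditional probability at least $p^d$.

One of these vectors $y$ has $|\delta^\top y|\ge u/d$. Otherwise, taking differences gives $|\delta_j|<u/d$ for $j\ge2$, and then $|\delta_1|<u$, a contradiction.

**Parameters with $R<\infty$.** Put $\epsilon=u/(2d)$ and $\beta=\|\theta^\star\|_\infty$. Let $H$ index the $m$ largest absolute entries of $\theta$.

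*Case 1: some $j\notin H$ has $|\delta_j|\ge\epsilon/d$.* Apply Lemma 2(b) with $S=H$ and $v=\delta$.

In the remaining cases, $\|\delta_{H^c}\|_1\le\epsilon$, and the maximum $u$ is attained in $H$.

*Case 2: $\sigma_j\delta_j>-\epsilon$ for all $j\in H$.* Every $x$ with $x_H=\sigma_H$ has $\delta^\top x\ge u-(m-1)\epsilon-\epsilon\ge u/2$. Apply Lemma 2(a).

*Case 3: $\sigma_j\delta_j\le-\epsilon$ for some $j\in H$.* Then $|\theta_j|=\sigma_j\theta_j^\star+\sigma_j\delta_j\le\beta-\epsilon$, so both $|\theta_j|$ and $\epsilon$ are at most $\beta$. Take the indices of the $R$ largest absolute entries of $\theta^\star$, and remove $H$ to obtain a set $S$. Then $|S|\ge R/2\ge m$. Every $D\subseteq S$ with $|D|\ge p|S|/2$ satisfies
$$\sum_{i\in D}|\theta_i|\ge\frac{pR}4\theta^\star_{(R)}-\epsilon\ge2\beta-\beta\ge|\theta_j|.$$
Lemma 2(b) gives $|\delta^\top x^\theta|\ge\epsilon$ with probability at least $p^{R+1}/2$. ∎

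### B.2 Regret for a Fixed Parameter

Let $u_t=\|\delta_{t-1}\|_\infty$. Theorem 2 and Lemma 1 give
$$\mathbb E\sum_{\tau<t\le T}\min(1,u_t^2)\le4d^4\,\Gamma(\theta^\star)\,(d+2d\log T).\tag{1}$$
We always have $\operatorname{reg}_t\le2\|\theta^\star\|_1$, and greedy selection gives $\operatorname{reg}_t\le2du_t$. Define $\varphi(s)=1/s$ for $s>1/T$, and $\varphi(s)=0$ otherwise. Then $\operatorname{reg}_t\le1/T+\operatorname{reg}_t^2\,\varphi(\operatorname{reg}_t)$. Separating the cases $u_t>1$ and $u_t\le1$, we obtain
$$\operatorname{reg}_t\le\frac1T+\min(1,u_t^2)\Big(2\|\theta^\star\|_1+4d^2\sum_{k,k'}\varphi\big((X_k(t)-X_{k'}(t))^\top\theta^\star\big)\Big).$$
The current contexts are independent of $\mathcal F_{t-1}$. Using (1) and $\mathbb E\tau\le d/p$,
$$\operatorname{Reg}(T;\theta^\star)\le1+Cd^7\,\Gamma(\theta^\star)\Big(\|\theta^\star\|_1+\sum_{k,k'}\mathbb E\,\varphi\big((X_k-X_{k'})^\top\theta^\star\big)\Big)\log T.\tag{2}$$
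A fixed parameter has only finitely many positive gaps, so (2) is $\mathcal O(\log T)$.

### B.3 Averaging over the Prior

For $s=1,2,3$, define the increasing sets
$$U_s=\{\|\theta\|_1\le s\log^2d\}\cup\{\|\theta\|_\infty\ge(3/s)\sqrt{\log d}\}.$$
If $R(\theta)=\infty$, then $\|\theta\|_1\le(2m+(8/p)\log d)\|\theta\|_\infty\le C\log d\,\|\theta\|_\infty$. Hence $\{R=\infty\}\subseteq U_1$.

**Lemma 3.** Let $\theta\sim N(0,I/d)$, $y\in\{0,\pm2\}^d$ and $\omega=1+\varphi(y^\top\theta)$. Then
$$\mathbb E[\omega\mathbf 1_{U_3}]\le e^{-\frac12d\log d+Cd\ell}\log T,\qquad
\mathbb E[\omega\,\Gamma\,\mathbf 1_{R<\infty}]\le d^C\log T .$$

*Proof.* Since $\omega$ is smallest when $y=0$, we may assume $y_j\ne0$ for some $j$. Put $g=\sqrt d\,\theta$, and let $\nu$ be the standard normal density. With $g_{-j}$ fixed, the Lebesgue integral of $\varphi(y^\top\theta)\mathbf 1\{y^\top\theta<1\}$ over $g_j$ is $\frac12\sqrt d\log T$. Thus, for nonnegative $F$ and $\psi$,
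$$\mathbb E[\omega F(g_{-j})\psi(g_j)]\le\mathbb EF\cdot\big(2\,\mathbb E\psi+\sqrt d\,\log T\,\sup(\psi\nu)\big).\tag{3}$$

On $U_3$, either $\|g_{-j}\|_1\le\rho:=3\sqrt d\log^2d$, or $|g_i|\ge\sqrt{d\log d}$ for some $i$. By the volume of the $\ell_1$ ball, the first event has probability at most
$$\frac{(2\rho)^{d-1}}{(2\pi)^{(d-1)/2}(d-1)!}\le e^{-\frac12d\log d+Cd\ell}.$$
Beyond $\sqrt{d\log d}$, the two-sided normal tail and the normal density are both at most $2d^{-d/2}$. Applying (3) to each of these events proves the first bound.

For the second, put $z_0=p^2/4$. Let $\mathcal B$ be the event that at least $d/2$ of the $|g_i|$ are below $z_0$. It implies that at least $d/2-1$ entries of $g_{-j}$ are below $z_0$ in absolute value. That event has probability at most $2^dz_0^{d/2-1}=p^d/z_0$. Since $\Gamma\le2p^{-d-1}$ when $R<\infty$, (3) bounds the contribution of $\mathcal B$ by $C\sqrt d\log T$.

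Outside $\mathcal B$, let $r=2m+\lceil8\|g\|_\infty/(pz_0)\rceil$. If $r\le d/2$, then $R\le r$. Otherwise a finite $R$ is at most $d<2r$. In both cases
$$\Gamma\,\mathbf 1_{R<\infty}\le d^Ce^{C\|g\|_\infty}\le d^C\sum_ie^{C|g_i|}.$$
Apply (3) to each summand. ∎

**Proof of Theorem 1(b).** Lemma 3 and the inclusion $\{R=\infty\}\subseteq U_3$ give
$$\mathbb E[\omega\Gamma]\le(d^C+e^{\Phi+Cd\ell})\log T .$$
Average (2) over the prior, and use this bound conditionally on each $y=X_k-X_{k'}$. It also controls the term $\Gamma\|\theta^\star\|_1$ on $\{\|\theta^\star\|_1\le d^2\}$, because $\omega\ge1$. The remainder is negligible, since $\Gamma\le e^{Cd^2}$ and $\mathbb E[\|\theta^\star\|_1\mathbf 1\{\|\theta^\star\|_1>d^2\}]\le e^{-cd^3}$. ∎

## C Proof of Theorem 3

The contexts now follow $\mu_L$, and $d\le K\le d^2$. We call a context *aligned* if its head is $(+,+)$.

### C.1 Most Blocks Are Explored

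**Lemma 4.** There is an absolute constant $C_0$ with the following property. For any $\theta$ and any family of disjoint sets of tail coordinates, all but $C_0\log d$ of the sets $S$ satisfy
$$\mathbb P\big(|v^\top x^\theta|\ge\|v_S\|_2/2\big)\ge1/60\qquad\text{for all }v\in\mathbb R^d.$$

*Proof.* Each value of the selected tail has probability at most $K2^{-(d-2)}$. Its relative entropy with respect to the uniform law is therefore at most $\log K\le2\log d$. By subadditivity of entropy, the same bound holds for the sum of the relative entropies of the blocks $x^\theta_S$. By Pinsker's inequality, all but $C_0\log d$ blocks are within total variation distance $1/200$ of uniform. Fix such a block $S$.

Let $y,y'$ be uniform on $\{\pm1\}^S$, independent of each other and of the contexts. By Fact 1 and the symmetry between $y$ and $y'$,
$$\mathbb P\big(|v_S^\top(y'-y)|\ge\|v_S\|_2,\ \ \theta_S^\top(y'-y)\ge0\big)\ge1/24 .$$
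With $y$ replaced by $x^\theta_S$, this event still has probability at least $1/30$.

Suppose the event occurs and arm $k$ is selected. Replace block $S$ of arm $k$ by $y'$. The arm remains selected, and $|v^\top X_k|\ge\|v_S\|_2/2$ holds either before or after the replacement. For each fixed $k$, the replacement preserves the law of the array. Summing over $k$ gives $1/30\le2\,\mathbb P(|v^\top x^\theta|\ge\|v_S\|_2/2)$. ∎

Define
$$\pi_t(S)=\inf_v\mathbb P\big(|v^\top x_t|\ge\|v_S\|_2/2\mid\mathcal F_{t-1}\big).$$
Fix a disjoint family of tail sets and $t\ge2d$. At most $2C_0\log d$ of the sets are exceptional in more than half of the rounds $d+1,\dots,t$. Every other set satisfies
$$\sum_{s=d+1}^t\pi_s(S)\ge t/240.\tag{4}$$

### C.2 Construction

Put
$$\alpha=\ell^2,\qquad r=2m+2\lceil2C_0\log d\rceil+2,\qquad t_1=\lceil d\log^4d\rceil,\qquad t_2=\lceil d^7p^{-r-1}\rceil.$$
Then $r\asymp\log d$ and $t_2\le d^C$. We assume $t_2\le T\le e^{\gamma K}$.

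Fix a set $S_0$ of $r$ tail coordinates. A *reference parameter* is any $\theta^\circ=(\alpha_1,\alpha_2,\zeta)$ with
$$\alpha_1,\alpha_2\in[\alpha,\alpha+1],\qquad \zeta_j\in[\ell/r,2\ell/r]\ \ (j\in S_0),\qquad|\zeta_j|\le1/d\ \ (j\notin S_0).$$
Thus $\|\zeta\|_1\le3\ell$ and $\|\zeta\|_2\le1$. The coordinates in $S_0$ will force exploration of the blocks that Lemma 4 misses.

Let $\Theta$ consist of the shifted parameters
$$\theta^\star=\theta^\circ+2\alpha(e_1-e_2).$$
This box lies in the ball of radius $4\ell^2$ and has volume at least $d^{-d}$. The prior density on it is at least $(d/2\pi)^{d/2}e^{-8d\ell^4}$, which gives the claimed mass.

Let $A$ be the matrix with rows $x_1,\dots,x_d$, all of which come from arm 1. A *good start* is the event that
$$\det(A)^2\ge(d/3)^d,\qquad\|A\|\le3\sqrt d,\qquad\|Av\|_2\ge\tfrac12\sqrt d\,\|v\|_2\ \text{ whenever }|\operatorname{supp}v|\le d/\ell.\tag{5}$$
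The law of $A$ dominates $(2p)^{2d}$ times the uniform law. By Fact 2, a good start has probability at least $e^{-Cd}$.

From now on we condition on the contexts of the first $d$ rounds and assume (5). In particular, $\tau=d$.

**Lemma 5.** With probability $1-o(1)$, the following holds for all $t\le t_2$, all $S$ and all $n\ge d\log^2d$:
$$\sum_{s=d+1}^t\pi_s(S)\ge n\quad\Longrightarrow\quad V_t+I\succeq\frac n{64}P_S .$$

*Proof.* Take a $1/(8\sqrt d)$-net of the ball of radius $\sqrt{t_2}$, with at most $e^{Cd\log d}$ points. For a net point $v'$, put $I_s=\mathbf 1\{|x_s^\top v'|\ge3/8\}$. The process $\exp\sum_{s=d+1}^t(\frac12\mathbb E[I_s\mid\mathcal F_{s-1}]-I_s)$ is a supermartingale. Ville's inequality and a union bound give, with probability $1-o(1)$,
$$\sum_{s=d+1}^tI_s\ge\frac12\sum_{s=d+1}^t\mathbb E[I_s\mid\mathcal F_{s-1}]-Cd\log d$$
for all net points and all $t$.

Let $\|v_S\|_2=1$. If $\|v\|_2^2>t_2$, the identity term suffices, since $n\le t_2$. Otherwise take the nearest net point. It satisfies $\mathbb E[I_s\mid\mathcal F_{s-1}]\ge\pi_s(S)$, and $I_s=1$ implies $|x_s^\top v|\ge1/4$. Hence $v^\top V_tv\ge(n/2-Cd\log d)/16\ge n/64$. ∎

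### C.3 Greedy Rarely Changes Its Head

**Proposition 2.** Suppose the true parameter is $\theta^\circ$. Given a good start, with probability $1-o(1)$ at most $2d\ell^2$ of the first $T$ selected contexts are unaligned.

*Proof.* In this proof, $\delta_t$, $\xi_t$ and $Q_t$ refer to $\theta^\circ$. We discard a fixed number of events of probability $o(1)$, beginning with the failure of Lemma 5.

**Step 1: estimation between $t_1$ and $t_2$.** We show that
$$V_t\succeq cdI,\qquad Q_t\le Cd\ell,\qquad\|\delta_t\|_2\le C\sqrt\ell\qquad(t_1\le t\le t_2).\tag{6}$$
Partition the tail into $B=\lceil\log^3d\rceil$ blocks of size at most $2d/B$. For a given $t$, let $J$ consist of the head and the blocks that violate (4). Then $|J|\le Cd/\log^2d$. Averaging Lemma 5 over the other blocks gives
$$V_t+I\succeq(ct/B)P_{J^c}.$$
By (5), every $v$ satisfies
$$d\|v_J\|_2^2\le8\|Av\|_2^2+72d\|v_{J^c}\|_2^2 .$$
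Since $t/B\ge d$ and $V_t\succeq A^\top A$, these two bounds give $V_t+I\succeq cdI$. For large $d$ it follows that $2V_t\succeq V_t+I$. Therefore
$$V_t\succeq c\Lambda,\qquad\Lambda=dI+(\bar t/B)P_{J^c},$$
where $\bar t$ is the power of two in $[t,2t)$.

Only $C2^B\log d=e^{o(d)}$ matrices $\Lambda$ can occur. Apply Fact 3 to each, with failure probability $e^{-d}$. Since $V_t+\Lambda\preceq CV_t$, Hadamard's inequality gives
$$Q_t\le C\Big(d+\sum_j\log(1+t/\Lambda_{jj})\Big)\le C\big(d+|J|\log t_2+d\log(1+B)\big)\le Cd\ell .$$
This proves (6).

**Step 2: rounds $d<t\le t_1$.** Apply Lemma 1 with $n=t_1$. By (5), $\mathbb EZ_d\le d+2d\log(3t_1/d)\le Cd\ell$. By Ville's inequality, with probability $1-o(1)$, $Z_t\le d\ell^2$ for all $d\le t\le t_1$. In particular $\|A\delta_t\|_2\le\ell\sqrt d$. Also, (5) gives $\|A\theta^\circ\|_2\ge\sqrt d(\alpha/\sqrt2-3)$. Hence
$$\|\hat\theta_t\|_2\ge(\alpha/\sqrt2-3-\ell)/3\ge\alpha/5 .$$

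For such an estimate, each arm independently has score at least $\alpha/8$ with probability at least $p^2/24$. Indeed, its head matches the signs of the estimate with probability at least $p^2$, and Fact 1 applies to its tail. Outside a further event of probability $t_1e^{-cK}=o(1)$, every selected score in this period is therefore at least $\alpha/8$.

An unaligned context has true mean at most $1+3\ell$, so selecting one forces $\xi_t\ge1$. Since $Z_{t_1}\le d\ell^2$, there are at most $d\ell^2$ such rounds.

**Step 3: rounds $t_1<t\le t_2$.** Condition on a history with $\|\delta_{t-1}\|_2\le C\sqrt\ell$. Write the estimate as $(\hat\alpha_1,\hat\alpha_2,\hat\zeta)$. Then $\hat\alpha_1,\hat\alpha_2\ge\alpha/2$ and $\|\hat\zeta\|_2\le\ell$. Let $W=\hat\zeta^\top z$ for a uniform tail $z$. We claim that for $u\ge0$,
$$\mathbb P(W\ge u+\alpha)\le\frac2{\log^2d}\,\mathbb P(W\ge u+\alpha/2).\tag{7}$$
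Reveal the signs until the partial sum first reaches $u+\alpha/2$. By symmetry of the remaining sum, this happens with probability at most $2\,\mathbb P(W\ge u+\alpha/2)$. The overshoot is at most $\ell$. By Hoeffding's inequality, the remaining sum is at least $\alpha/2-\ell$ with probability at most $\exp(-(\ell/2-1)^2/2)\le\log^{-2}d$. This proves (7).

Fix arm $k$ and condition on the other arms. Write their best score as $\hat\alpha_1+\hat\alpha_2+u$. Each of them is aligned with nonnegative tail score with probability at least $1/8$. Thus $\mathbb P(u<0)\le(7/8)^{K-1}$. Suppose $u\ge0$, and let $W$ be the tail score of arm $k$.

- If arm $k$ is unaligned, it can be selected only when $W\ge u+\alpha$.
- If it is aligned and $W\ge u+\alpha/2$, it is selected, and $\xi_t\ge\alpha/2-C\sqrt\ell-3\ell\ge1$.

Alignment has probability at least $1/4$ and is independent of $W$. Applying (7) and summing over $k$ gives
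$$\mathbb P(x_t\text{ unaligned}\mid\mathcal F_{t-1})\le\frac8{\log^2d}\,\mathbb P(\xi_t\ge1\mid\mathcal F_{t-1})+K(7/8)^{K-1}.$$
By Lemma 1, the expected number of rounds in $(d,t_2]$ with $\xi_t\ge1$ is at most $Cd\log d$. The expected number of unaligned selections following these histories is therefore $o(d)$. By (6) and Markov's inequality, with probability $1-o(1)$ this period has at most $d$ unaligned selections.

**Step 4: the entire tail is learned.** Apply (4) and Lemma 5 to single coordinates at time $t_1$. All but $2C_0\log d$ tail coordinates $i$ satisfy $V_{t_1}\succeq ct_1e_ie_i^\top$. For these coordinates, (6) gives
$$|\delta_{t,i}|\le C\sqrt\ell/\log^2d\le\ell/(2r)\qquad(t_1\le t\le t_2).$$

Fix any tail coordinate $j$. Remove $j$ and the exceptional coordinates from $S_0$. The remaining set $S$ has $|S|\ge r/2\ge m$, and $\hat\theta_{t,i}\ge\ell/(2r)$ on $S$. Every $D\subseteq S$ with $|D|\ge p|S|/2$ therefore satisfies
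$$\sum_{i\in D}|\hat\theta_{t,i}|\ge p\ell/8\ge1+C\sqrt\ell\ge|\hat\theta_{t,j}|.$$
Lemma 2(b) gives $\pi_{t+1}(\{j\})\ge p^{r+1}/2$ for $t_1\le t<t_2$. By Lemma 5 and the choice of $t_2$, we obtain $V_{t_2}\succeq cd^7e_je_j^\top$ for every tail coordinate $j$.

Now apply Lemma 1 with $n=T$. Since $\log T\le\gamma d^2$, with probability $1-o(1)$ we have $Q_t\le d^4$ for all $d\le t\le T$. Consequently
$$\sum_{j\ge3}|\delta_{t,j}|\le Cd^{-1/2}\le1\qquad(t_2\le t\le T).\tag{8}$$

**Step 5: rounds $t_2<t\le T$.** Put $\chi_s^\pm=(x_{s,1}\pm x_{s,2})/2$. In each round one of these is $\pm1$ and the other is zero. Let $n_t^\pm=\sum_{s\le t}|\chi_s^\pm|$, which is positive because $V_t$ is invertible. Multiplying the normal equations $V_t\delta_t=b_t$ by $(e_1\pm e_2)^\top/2$ and using (8) gives
$$|\delta_{t,1}\pm\delta_{t,2}|\le\frac{\big|\sum_{s\le t}\chi_s^\pm\eta_s\big|}{n_t^\pm}+1\qquad(t_2\le t\le T).$$
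Each $\chi_s^\pm$ is determined before $\eta_s$ is drawn. For either sign, the successive nonzero terms of the sum are therefore an initial segment of an i.i.d. standard normal sequence. All running means of both sequences are at most $\ell$ in absolute value, except with probability $4\sum_{n\ge1}e^{-n\ell^2/2}=o(1)$.

Both head estimates are then at least $\alpha-\ell-1$. This exceeds $3\ell+1$, which bounds the $\ell_1$ norm of the estimated tail. Greedy thus selects an aligned context whenever one is offered. The expected number of rounds offering none is at most $Te^{-\gamma K}\le1$, so with probability $1-o(1)$ there are at most $d$.

Including the first $d$ rounds, the total is at most $3d+d\ell^2\le2d\ell^2$. ∎

### C.4 Change of Measure

Put $\Delta_t=x_t^\top(\theta^\star-\theta^\circ)$. It vanishes on aligned contexts, and $|\Delta_t|\le4\alpha$ always. With $\eta_t$ denoting the noise under $\theta^\circ$, the likelihood ratio of the histories is
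$$\frac{d\mathbb P_{\theta^\star}}{d\mathbb P_{\theta^\circ}}=\exp\sum_{t\le T}\big(\Delta_t\eta_t-\Delta_t^2/2\big).$$
Let $s=32d\ell^6$. Let $M$ be the sum of $\Delta_t\eta_t$ over the first $\lfloor2d\ell^2\rfloor$ rounds $t\le T$ with $\Delta_t\ne0$, or over all such rounds if there are fewer. Then $\mathbb EM^2\le s$, so $M\ge-s$ with probability $1-o(1)$. When this holds together with the event of Proposition 2, the likelihood ratio is at least $e^{-2s}$.

Each round $t>d$ offers a context with head $(+,-)$, except with probability $(1-pq)^K=o(1)$. Hence there is an event of conditional $\mathbb P_{\theta^\circ}$-probability at least $1/2$ on which:

- the likelihood ratio is at least $e^{-2s}$; and
- in at least $T/2$ rounds, greedy selects the head $(+,+)$ while $(+,-)$ is offered.

Under $\theta^\star$, each such round has regret at least $4\alpha-2\alpha_2-6\ell\ge1$. Including the probability of a good start,
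$$\operatorname{Reg}(T;\theta^\star)\ge e^{-Cd}\cdot\tfrac12e^{-2s}\cdot\tfrac T2\ge Te^{-Cd\ell^6}.\qquad∎$$

## D Proof of Proposition 1

Select arm 1 for $n=\lceil Cd^4\log T\rceil$ rounds, or until the horizon ends. This costs at most $2n\|\theta^\star\|_1$. Let $\tilde\theta$ be the resulting least-squares estimate.

Conditioning on all bits except the one at the largest entry of $v$ shows that $\mathbb E(v^\top X_1)^2\ge p\|v\|_2^2/d$. By Fact 4 and the $\chi_d^2$ tail bound, with probability at least $1-1/T$ we have $V_n\succeq\frac{np}{2d}I$ and $Q_n\le Cd\log T$. These imply $\|\tilde\theta-\theta^\star\|_1\le1$. The complementary event costs at most $2\|\theta^\star\|_1$, so we restrict to the event that this accuracy holds.

If $\tilde\theta\notin U_2$, run a fresh copy of LinGreedy. In this case $\theta^\star\notin U_1$, so $R(\theta^\star)<\infty$. As in the proof of Theorem 1(b), (2) and the second bound of Lemma 3 give a contribution of at most $d^C\log^2T$.

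If $\tilde\theta\in U_2$, run the algorithm of Fact 5 centered at $\tilde\theta$. In this case $\theta^\star\in U_3$. The failure event of Fact 5 costs at most $2\|\theta^\star\|_1$. Outside it, the inequality $\operatorname{reg}_t\le1/T+\operatorname{reg}_t^2\varphi(\operatorname{reg}_t)$ bounds the regret of this phase by
$$1+Cd^2\log^2T\sum_{y\in\{0,\pm2\}^d}\varphi(y^\top\theta^\star).$$
By Lemma 3, the prior integral of this sum over $U_3$ is at most $3^de^{-\frac12d\log d+Cd\ell}\log T\le\log T$. ∎

## E Discussions, Limitations and Further Ideas

- The threshold is asymptotic in $d$, and the proof requires a very large dimension. We have not optimized the error terms or the degree of the polynomial $d^C$.
- The constant in $K^\star$ belongs to the Gaussian prior. Above the threshold, the expectation is driven by rare, nearly sparse parameters.
- For worst-case parameters, Theorem 3 gives exponential regret already at $K=d(\log\log d)^7$. We leave open whether substantially fewer arms suffice under Gaussian noise.

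## F Technical Lemmas

**Fact 1 (Paley–Zygmund).** A linear combination $W$ of independent fair signs with variance $s^2$ has $\mathbb EW^4\le3s^4$. Hence $\mathbb P(|W|\ge s/\sqrt2)\ge1/12$ and $\mathbb P(W\ge s/\sqrt2)\ge1/24$.

**Fact 2 (Random sign matrices).** A uniform $d\times d$ sign matrix $A$ has the following properties with probability $1-o(1)$:

- $|\det A|\ge\sqrt{d!}\,e^{-29\sqrt{d\log d}}$ [14, Theorem 1.1];
- $\|A\|\le3\sqrt d$ [15];
- $\|Av\|_2\ge\frac12\sqrt d\|v\|_2$ for all $v$ with at most $c_0d$ nonzero entries, where $c_0>0$ is absolute [16, Theorem 5.2].

**Fact 3 (Self-normalized bound [13, Theorem 1]).** For a fixed $\Lambda\succ0$, with probability at least $1-\rho$, all $t$ satisfy
$$b_t^\top(V_t+\Lambda)^{-1}b_t\le\log\frac{\det(V_t+\Lambda)}{\det\Lambda}+2\log\frac1\rho .$$

**Fact 4 (Matrix Chernoff [17, Theorem 1.1]).** If $x_1,\dots,x_n$ are independent, $\|x_s\|_2^2\le d$ and $\mathbb Ex_sx_s^\top\succeq\lambda I$, then
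$$\mathbb P\big(\lambda_{\min}(V_n)<n\lambda/2\big)\le de^{-n\lambda/(8d)}.$$

**Fact 5 (OFUL [13, Theorem 2, Lemma 11 and the proof of Theorem 3]).** Suppose all contexts have squared norm at most $d$, and $\theta^\star$ is within Euclidean distance $1$ of a known point. Run OFUL with ridge weight $d$ centered at that point and confidence parameter $1/T$. With probability at least $1-1/T$,
$$\sum_{t\le T}\operatorname{reg}_t^2\le Cd^2\log^2T .$$
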